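\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A short proof of the hierarchical null controllability of a weakly
degenerate parabolic equation with nonlocal coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short, self-contained proof of a theorem of L\'imaco,
Barreira, Silva and Yapu on a one-dimensional weakly degenerate parabolic
equation whose diffusion carries a factor $\ell(\int y\,dx)$, where
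$\ell\in C^2$ has bounded derivative and $\ell(0)>0$. Two followers observe a
common region that meets the region of the leader, and their targets decay fast
enough at the final time. The leader can then drive the state to zero with the
followers in Nash quasi-equilibrium. For small data the proof consists of an
elementary Carleman identity, a duality argument and a contraction. A separate
step, in which the leader prescribes $\int y\,dx$, covers targets of any size and
every initial state $y_0\in H^1_a(0,1)$ such that $\ell$ is positive on the closed
segment between $0$ and $\int y_0\,dx$.
\end{abstract}

\textbf{MSC Classification (2020)}: Primary: 35K65, 93B05; Secondary: 91A65.

\textbf{Keywords}: Stackelberg--Nash strategy, null controllability, degenerate
diffusion, nonlocal coefficient.

\section{Introduction}

Fix $T>0$ and write $Q=(0,1)\times(0,T)$. This note concerns the equation
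\begin{equation}\label{eq:state}
\left\{\begin{aligned}
&y_t-\Big(a(x)\,\ell\Big(\int_0^1y\,dx\Big)y_x\Big)_x
 =h\one_{\cO}+v^1\one_{\cO_1}+v^2\one_{\cO_2}&&\text{in }Q,\\
&y(0,t)=y(1,t)=0&&\text{on }(0,T),\\
&y(\cdot,0)=y_0&&\text{in }(0,1).
\end{aligned}\right.
\end{equation}
Throughout, $\cO,\cO_1,\cO_2$ are open subsets of $(0,1)$, and $\ell\in C^2(\R)$
has bounded first derivative and satisfies $\ell(0)>0$. The coefficient
$a\in C([0,1])\cap C^1((0,1])$ is \emph{weakly degenerate}: for some $K\in[0,1)$,
\begin{equation}\label{eq:a}
a(0)=0,\qquad a>0\quad\text{and}\quad 0\le xa'\le Ka\quad\text{in }(0,1].
\end{equation}

The \emph{leader} $h$ wants the state to vanish at time $T$. Each \emph{follower}
$v^i$ has a target $y_{i,d}$ on an open set $\cO_{i,d}\subset(0,1)$ and pays
\[
J_i(h,v^1,v^2)=\frac{\alpha_i}2\int_{\cO_{i,d}\times(0,T)}|y-y_{i,d}|^2
+\frac{\mu_i}2\int_{\cO_i\times(0,T)}|v^i|^2 ,
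\]
where $\alpha_i,\mu_i>0$ are arbitrary.

\begin{definition}
Let $y_0$ and $h$ be given. Controls $v^i\in L^2(\cO_i\times(0,T))$ form a
\emph{Nash quasi-equilibrium} if, for $i=1,2$, the derivative of $J_i$ with
respect to $v^i$ vanishes at $(h,v^1,v^2)$.
\end{definition}

Hierarchical control of parabolic equations goes back to Lions \cite{Lions94},
and to D\'iaz and Lions \cite{DL} for several followers. Exact controllability
entered the subject in \cite{AFS}, and degenerate equations were treated in
\cite{AAF,DKDZ}. Problem \eqref{eq:state} is that of L\'imaco, Barreira, Silva and
Yapu \cite{LBSY}. They combine a Carleman estimate for degenerate systems from
\cite{DLV} with Liusternik's inverse mapping theorem. The same scheme has since
been applied to moving domains \cite{GLY} and to quasilinear systems \cite{Loli}.

We prove their main result \cite[Theorem 1.3]{LBSY} in a stronger form. Let $I$ be
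the connected component of $\{\ell>0\}$ that contains $0$. The space $H^1_a(0,1)$
is recalled in Section~\ref{sec:nash}.

\begin{theorem}\label{thm:main}
Under the hypotheses above, suppose that
\[
\cO_d:=\cO_{1,d}=\cO_{2,d}\qquad\text{and}\qquad\cO_d\cap\cO\neq\emptyset .
\]
For every $T>0$ there is a positive function $\rho_2(t)$, blowing up at $t=T$, with
the following property. If $\rho_2y_{i,d}\in L^2(\cO_d\times(0,T))$ for $i=1,2$, and
if $y_0\in H^1_a(0,1)$ satisfies $\int_0^1y_0\,dx\in I$, then there are
$h\in L^2(\cO\times(0,T))$ and an associated Nash quasi-equilibrium $(v^1,v^2)$ for
which the solution of \eqref{eq:state} satisfies $y(\cdot,T)=0$.

In particular, this applies when $\|y_0\|_{H^1_a(0,1)}\le\delta$, for any $\delta>0$
with $[-\delta,\delta]\subset I$.
\end{theorem}

The statement in \cite{LBSY} places no bound on the size of the targets. The proof
given there, however, inverts a map near the image of the origin, which is
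$(0,\alpha_1y_{1,d}\one_{\cO_d},\alpha_2y_{2,d}\one_{\cO_d},0)$. It therefore
applies when the weighted targets are small; in \cite{Loli} such smallness is an
explicit hypothesis. Sections \ref{sec:nash}--\ref{sec:local} below give a complete
proof for small data. They quote no Carleman estimate, and they need neither
Liusternik's theorem, nor differentiability in weighted spaces, nor a
well-posedness theory for the optimality system. Section~\ref{sec:large} serves
only to remove the smallness.

Several of our tools are borrowed. The Carleman method and the weighted duality
argument are due to Fursikov and Imanuvilov \cite{FI}, and the form of the weight
near $x=0$ comes from \cite{ACF,CMV}. The removal of one observation follows de
Teresa \cite{dT}, and the reduction of two followers to one follows \cite{AFS}.
Identity \eqref{eq:sign} is classical in linear-quadratic control \cite{Lions71}.
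The contraction with weighted sources is in the spirit of \cite{LTT}, which was
applied to a nonlocal equation in \cite{HL}. Section~\ref{sec:large} draws on the
return method and on fast oscillating controls (see \cite{Coron}). Like the
fictitious control method (see \cite{DuL}), it modifies the state by hand inside
the control region.

\medskip
\noindent\textbf{Outline of the paper.}
Section~\ref{sec:nash} reduces the problem to an optimality system.
Section~\ref{sec:linear} controls its linear part, and Section~\ref{sec:local} treats
small data. Section~\ref{sec:large} completes the proof of Theorem~\ref{thm:main},
using two lemmas proved in Appendix~\ref{app}. Section~\ref{sec:comments} contains
some comments.

\section{Nash quasi-equilibria and the optimality system}\label{sec:nash}

Replacing $(a,\ell)$ by $(\ell(0)a,\ell/\ell(0))$, we assume that $\ell(0)=1$. We fix
a nonempty open interval $\omega\Subset\cO\cap\cO_d$ and put
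\[
m(y)=\int_0^1y\,dx\quad\text{(the \emph{mass} of $y$)},\qquad
b_i=\frac{\alpha_i}{\mu_i}\one_{\cO_i},\qquad b=b_1+b_2 .
\]
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of
$H=L^2(0,1)$, and $\|\cdot\|_Q$ for the norm of $L^2(Q)$.

The space $V=H^1_a(0,1)$ consists of the absolutely continuous functions $u$ with
$u(0)=u(1)=0$ and $\|u\|^2_{H^1_a}=\|u\|^2+\|\sqrt a\,u_x\|^2<\infty$. By
\eqref{eq:a}, $a(x)\ge a(1)x^K$, so $1/a$ is integrable. Hence $V$ embeds compactly
in $H$, and $(u,v)_V=\int_0^1au_xv_x$ defines an equivalent norm. The associated
operator $Au=-(au_x)_x$, with domain $H^2_a=\{u\in V:au_x\in H^1(0,1)\}$, is
self-adjoint with least eigenvalue $\lambda_1>0$. All solutions are taken in
\[
W(t_1,t_2)=H^1(t_1,t_2;H)\cap L^2(t_1,t_2;H^2_a),\qquad W=W(0,T).
\]
This space embeds continuously in $C([t_1,t_2];V)$, and compactly in
$C([t_1,t_2];H)\cap L^2(t_1,t_2;V)$. We write $\|z\|_{C(V)}=\sup_t\|z(t)\|_V$.

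We use the following standard facts in both directions of time. Let $k\in C([0,T])$
be positive, $B\in L^2(0,T;\mathcal L(V,H))$, $f\in L^2(Q)$ and $z_0\in V$. Then
\begin{equation}\label{eq:cauchy}
z_t+kAz+Bz=f,\qquad z(0)=z_0
\end{equation}
has a unique solution in $W$, which depends continuously on $(B,f,z_0)$. It satisfies
$\|z\|_W\le C(\|z_0\|_V+\|f\|_Q)$, where $C$ depends only on bounds for $T$, $k$, $1/k$
and $B$. When $B=0$,
\begin{equation}\label{eq:energy}
\|z(t)\|_V\le e^{-\lambda_1\int_0^tk}\|z_0\|_V+\Big(\int_0^t\frac{\|f\|^2}{k}\Big)^{1/2}.
\end{equation}
Indeed, for $B=0$ one expands in eigenfunctions and tests with $Az$. The term $Bz$ is
then added by a contraction on short time intervals.

The optimality system, with the adjoint states divided by $\alpha_i$, is
\begin{equation}\label{eq:opt}
\left\{\begin{aligned}
&y_t+\ell(m(y))Ay+b_1q^1+b_2q^2=h\one_\omega,\\
&-q^i_t+\ell(m(y))Aq^i+\ell'(m(y))\,(y,q^i)_V=(y-y_{i,d})\one_{\cO_d},\qquad i=1,2 .
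\end{aligned}\right.
\end{equation}
By a \emph{solution} on $(t_1,t_2)$ we mean functions $y,q^1,q^2\in W(t_1,t_2)$ and a
square integrable $h$ that satisfy \eqref{eq:opt}, with $m(y(t))\in I$ for all
$t\in[t_1,t_2]$.

\begin{lemma}\label{lem:nash}
Consider a solution of \eqref{eq:opt} on $(0,T)$ with $y(0)=y_0$ and $q^i(T)=0$. Then
the controls $v^i=-b_iq^i$ form a Nash quasi-equilibrium for the leader $h\one_\omega$,
and $y$ is the only corresponding solution of \eqref{eq:state} in $W$.
\end{lemma}

\begin{proof}
If $\tilde y\in W$ is another solution, then $z=y-\tilde y$ satisfies
$\|z_t+\ell(m(y))Az\|\le C\|A\tilde y\|\,\|z\|$, and $z=0$ by Gronwall's lemma. The map
$y\mapsto(y_t+\ell(m(y))Ay,\,y(0))$ is $C^1$ from $W$ to $L^2(Q)\times V$. Its derivative
at $y$,
\[
z\mapsto\big(z_t+\ell(m(y))Az+\ell'(m(y))\,m(z)\,Ay,\ z(0)\big),
\]
is an isomorphism by the facts on \eqref{eq:cauchy}. So near the given controls the state
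exists, is unique by the same argument, and is a $C^1$ function of the controls. Let $z$
be its derivative with respect to $v^i$ in a direction $\hat v$. Testing the equation of
$q^i$ with $z$ gives
$\int_Q(y-y_{i,d})\one_{\cO_d}z=\int_Qq^i\hat v\one_{\cO_i}$. The derivative of $J_i$ in
that direction is therefore $\int_Q(\alpha_iq^i+\mu_iv^i)\hat v\one_{\cO_i}=0$.
\end{proof}

\section{Null controllability of the linearized system}\label{sec:linear}

\subsection{Preliminaries}

It will be enough to control two equations, with a source in the first one only:
\begin{equation}\label{eq:lin}
y_t+Ay+\beta u=h\one_\omega+f,\qquad -u_t+Au=d\,y,\qquad y(0)=y_0,\quad u(T)=0 .
\end{equation}
Here $\beta,d\in L^\infty(Q)$ and, for some $N\ge1$,
\begin{equation}\label{eq:N}
0\le\beta,d\le N,\qquad d\ge1/N\ \text{ in }\omega\times(0,T),\qquad 1/N\le T\le N .
\end{equation}
In this section all constants depend only on $a$, $\omega$ and $N$.

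Take nonempty open intervals $\omega_0\Subset\omega_1\Subset\omega$. Let
$X\in C^\infty([0,1])$ equal $x$ to the left of $\omega_0$ and $x-1$ to its right. Then
$X/a$ is absolutely continuous and vanishes at $0$ and $1$. By \eqref{eq:a},
\begin{equation}\label{eq:X}
X'=1\quad\text{and}\quad 2X'-Xa'/a\ge1\qquad\text{outside }\omega_0 .
\end{equation}
Fix $\lambda>2\int_0^1|X|/a$ and, for $s\ge1$, set
\[
\eta(x)=-\frac{7\lambda}2+\int_0^x\frac Xa,\qquad \xi(t)=\frac{s}{t^2(T-t)^2}.
\]
Thus $-4\lambda<\eta<-3\lambda$ on $[0,1]$, $\xi\ge s/C$ and
$|\xi'|+|\xi''|\le C\xi^2/s$.

\subsection{Carleman and observability estimates}

\begin{lemma}\label{lem:carleman}
For all large $s$, all $u\in W$ and either sign,
\[
\Gamma(u):=\int_Qe^{2\xi\eta}\big(\xi au_x^2+\xi^2u^2\big)
\le C\int_Qe^{2\xi\eta}|{\pm u_t}+Au|^2+C\int_{\omega_1\times(0,T)}e^{2\xi\eta}\xi^3u^2,
\]
with $C$ independent of $s$.
\end{lemma}

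\begin{proof}
By the symmetry $t\mapsto T-t$ we may take the plus sign. Put $z=e^{\xi\eta}u\in W$ and
$U=\xi'\eta+\xi^2X^2/a$. Then $e^{\xi\eta}(u_t+Au)=P_1z+P_2z$, where
\[
P_1z=Az-Uz,\qquad P_2z=z_t+\xi(2Xz_x+X'z).
\]
Since $az_x$ is bounded in $x$, while $z$ and $X/a$ vanish at both ends,
\begin{align*}
(Az,2Xz_x+X'z)&=\int_0^1\big[(2aX'-a'X)z_x^2+aX''zz_x\big],\\
-(Uz,2Xz_x+X'z)&=\int_0^1XU_xz^2 .
\end{align*}
The weight vanishes to infinite order at $t=0$ and $t=T$, so
$\int_Qz_tP_1z=\frac12\int_QU_tz^2$. With $E=\xi az_x^2+\xi^3X^2z^2/a$, these identities
add up to
\begin{equation}\label{eq:identity}
\int_QP_1z\,P_2z=\int_Q\Big(2X'-\frac{Xa'}a\Big)E+\int_Q\xi aX''zz_x
+\int_Q\Big(\frac{\xi''\eta}2+\frac{2\xi\xi'X^2}a\Big)z^2 .
\end{equation}
Let $L=\int_{\omega_0\times(0,T)}(\xi z_x^2+\xi^3z^2)$. From
$\xi^2\int_0^1X'z^2=-2\xi^2\int_0^1Xzz_x\le\int_0^1E$ we get
$\int_Q\xi^2z^2\le\int_QE+CL$. The last integral in \eqref{eq:identity} is thus at most
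$Cs^{-1}(\int_QE+L)$ in absolute value. By \eqref{eq:X}, for large $s$,
\[
\|P_1z\|_Q^2+\int_Q(E+\xi^2z^2)\le C\|P_1z+P_2z\|_Q^2+CL .
\]
Take $\chi\in C_c^\infty(\omega_1)$ equal to $1$ on $\omega_0$. Then
\[
\int_Q\xi\chi^2az_x^2=\int_Q\xi\chi^2z(P_1z+Uz)-2\int_Q\xi a\chi\chi'zz_x .
\]
As $|U|\le C\xi^2$, this gives
$L\le\epsilon\|P_1z\|_Q^2+C_\epsilon\int_{\omega_1\times(0,T)}\xi^3z^2$ for every
$\epsilon>0$. It remains to take $\epsilon$ small and to note that
$e^{2\xi\eta}\xi au_x^2\le2E$.
\end{proof}

Given $\phi\in W$, define $\psi\in W$ and $G\phi\in L^2(Q)$ by
\[
\psi_t+A\psi=-\beta\phi,\quad\psi(0)=0,\qquad G\phi=-\phi_t+A\phi-d\,\psi .
\]
We apply Lemma~\ref{lem:carleman} to $\phi$ and $\psi$, and fix $s$ so large that the
terms $\beta\phi$ and $d\,\psi$ are absorbed:
\begin{equation}\label{eq:two}
\Gamma(\phi)+\Gamma(\psi)\le C\int_Qe^{2\xi\eta}|G\phi|^2
+C\int_{\omega_1\times(0,T)}e^{2\xi\eta}\xi^3(\phi^2+\psi^2).
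\end{equation}
All further estimates are stated with powers of the single weight
\[
\rho(t)=\exp\big(\lambda\,\xi(\max\{t,T/2\})\big).
\]
It is $C^1$ and nondecreasing on $[0,T)$, blows up at $T$, and satisfies $\rho\ge1$ and
$\rho'\le C\rho^2$.

\begin{proposition}\label{prop:obs}
Under \eqref{eq:N}, every $\phi\in W$ satisfies
\[
\|\phi(0)\|+\|\rho^{-4}\phi\|_Q\le CD,\qquad\text{where }
D=\|\rho^{-3}G\phi\|_Q+\|\rho^{-3}\phi\one_\omega\|_Q .
\]
\end{proposition}

\begin{proof}
Let $\zeta=\chi\xi^3e^{2\xi\eta}$, where now $0\le\chi\in C_c^\infty(\omega)$ equals $1$
on $\omega_1$. The functions $\zeta$, $\zeta_t$, $\zeta_x$ and $(a\zeta_x)_x$ are bounded
by $C\xi^5e^{2\xi\eta}\one_\omega$. Testing the definition of $G\phi$ with $\zeta\psi$
gives
\begin{align*}
\int_Q\zeta d\,\psi^2
&=\int_Q\phi\big[(\zeta_t-(a\zeta_x)_x)\psi-2a\zeta_x\psi_x-\zeta\beta\phi\big]
 -\int_Q\zeta\psi\,G\phi\\
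&\le\epsilon\Gamma(\psi)
 +C_\epsilon\int_Qe^{2\xi\eta}\xi^9\big(|G\phi|^2+\phi^2\one_\omega\big).
\end{align*}
Since $d\ge1/N$ in $\omega$ and $e^{2\xi\eta}\xi^9\le C\rho^{-6}$, inequality
\eqref{eq:two} yields $\Gamma(\phi)\le CD^2$. For $t\ge T/2$ we have
$e^{2\xi\eta}\ge\rho^{-8}$. This bounds $\rho^{-4}\phi$ in $L^2(T/2,T;H)$ and provides
$t_0\in(T/2,3T/4)$ with $\|\phi(t_0)\|\le CD$.

On $(0,t_0)$ the weight $\rho$ is bounded, and we use the identity
\begin{equation}\label{eq:sign}
\frac{d}{dt}(\phi,\psi)+(\beta\phi,\phi)+(d\,\psi,\psi)=-(G\phi,\psi).
\end{equation}
Let $\Psi=\max_{[0,t_0]}\|\psi\|$. The equation of $\psi$, followed by \eqref{eq:sign} and
$\psi(0)=0$, gives
\[
\Psi^2\le C\int_0^{t_0}(\beta\phi,\phi)
\le C\Big(\|\phi(t_0)\|+\int_0^{t_0}\|G\phi\|\Big)\Psi\le CD\,\Psi .
\]
Hence $\Psi\le CD$, and the equation $-\phi_t+A\phi=G\phi+d\,\psi$ gives
$\max_{[0,t_0]}\|\phi\|\le CD$.
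\end{proof}

The last step uses the signs of $\beta$ and $d$ and no smallness. This is why the $\mu_i$
need not be large.

\subsection{Construction of the control}

Let $\cY=\{z:\rho^2z\in W\}$, with $\|z\|_{\cY}=\|\rho^2z\|_W$. This space embeds in $W$,
and its elements vanish at $t=T$. If $-p_t+Ap=f$ and $p(T)=0$, then
\begin{equation}\label{eq:back}
\|\rho^jp\|_{C(V)}\le\|\rho^jf\|_Q\quad(j=3,4),\qquad\|p\|_{\cY}\le C\|\rho^3f\|_Q .
\end{equation}
The first bound follows from \eqref{eq:energy}, because $\rho$ is nondecreasing. For the
second, $\rho^2p$ tends to $0$ in $V$ as $t\to T$ and solves the same equation with source
$\rho^2f-2\rho\rho'p$, where $\rho\rho'\le C\rho^3$.

\begin{theorem}\label{thm:lin}
Assume \eqref{eq:N}. For $y_0\in V$ and $\rho^4f\in L^2(Q)$, system \eqref{eq:lin} has a
solution $(y,u,h)$ that depends linearly on $(y_0,f)$ and satisfies
\[
\|y\|_{\cY}+\|u\|_{\cY}+\|h\|_Q\le C\big(\|y_0\|_V+\|\rho^4f\|_Q\big).
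\]
In particular, $y(T)=0$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:obs},
\[
(\rho^{-3}G\phi,\ \rho^{-3}\phi\one_\omega)\longmapsto(y_0,\phi(0))+\int_Qf\phi,
\qquad\phi\in W,
\]
is a well-defined functional on a subspace of $L^2(Q)^2$, of norm at most
$C(\|y_0\|+\|\rho^4f\|_Q)$. Write its Riesz representative in the closure of that subspace
as $(\rho^3y,-\rho^3h)$. Let $u$ solve $-u_t+Au=d\,y$ with $u(T)=0$. Then
$\int_Qd\,y\psi=-\int_Q\beta u\phi$, and so
\[
\int_Qy(-\phi_t+A\phi)=(y_0,\phi(0))+\int_Q(f+h\one_\omega-\beta u)\phi
\qquad\text{for all }\phi\in W .
\]
When $\phi(T)=0$, the function $-\phi_t+A\phi$ is an arbitrary element of $L^2(Q)$. Thus
$y$ is the solution in $W$ of the first equation of \eqref{eq:lin} with $y(0)=y_0$. Now
\eqref{eq:back} bounds $\|u\|_{\cY}$ and $\|\rho^3u\|_Q$. Finally, $\rho^2y$ solves the
forward equation with source $\rho^2(f+h\one_\omega-\beta u)+2\rho\rho'y\in L^2(Q)$, which
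bounds $\|y\|_{\cY}$.
\end{proof}

\section{Local null controllability of the nonlinear system}\label{sec:local}

Here Theorem~\ref{thm:lin} is used with $\beta=b$ and $d=\one_{\cO_d}$.

\begin{proposition}\label{prop:local}
There is $\delta>0$ such that, if $\|y_0\|_V\le\delta$ and
$\|\rho^4y_{i,d}\one_{\cO_d}\|_Q\le\delta$ for $i=1,2$, then \eqref{eq:opt} has a solution
on $(0,T)$ with
\[
y(0)=y_0,\qquad y(T)=q^i(T)=0,\qquad\|q^i(0)\|_V\le1 .
\]
For fixed targets, $q^i(0)\in V$ depends continuously on $y_0\in V$.
\end{proposition}

\begin{proof}
For $Z=(y,q^1,q^2)\in\cY^3$ put
\[
N_0(Z)=\big(1-\ell(m(y))\big)Ay,\qquad
N_i(Z)=\big(1-\ell(m(y))\big)Aq^i-\ell'(m(y))(y,q^i)_V .
\]
The norm of $z$ in $\cY$ controls $\rho^2m(z)$ and $\rho^2\|z\|_V$ uniformly in time, and
$\rho^2Az$ in $L^2(Q)$. Each term above has two factors that absorb $\rho^2$ each, and
$\ell,\ell'$ are locally Lipschitz. Hence, on the closed ball of radius $r\le1$ in $\cY^3$,
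\begin{equation}\label{eq:lip}
\|\rho^4(N_i(Z)-N_i(\bar Z))\|_Q\le Cr\|Z-\bar Z\|_{\cY^3},\qquad i=0,1,2 .
\end{equation}
Let $p^i$ solve $-p^i_t+Ap^i=N_i(Z)-y_{i,d}\one_{\cO_d}$ with $p^i(T)=0$. Let
$(\tilde y,u,h)$ be given by Theorem~\ref{thm:lin} for $f=N_0(Z)-b_1p^1-b_2p^2$, and set
\[
\mathcal T(Z)=(\tilde y,\ u+p^1,\ u+p^2).
\]
By \eqref{eq:back} and \eqref{eq:lip}, $\mathcal T$ is $Cr$-Lipschitz on the ball, and
$\|\mathcal T(0)\|_{\cY^3}\le C\delta$. For small $r$, and then small $\delta$, it is a
contraction of the ball into itself. Its fixed point satisfies \eqref{eq:opt}, and the
smallness of $r$ also ensures $m(y)\in I$ and $\|q^i(0)\|_V\le1$. Since $y_0$ enters
$\mathcal T$ through a bounded linear term, the fixed point is Lipschitz in $y_0$.
\end{proof}

Together with Lemma~\ref{lem:nash}, this proves the theorem for small initial data and
small weighted targets.

\section{Null controllability with large targets}\label{sec:large}

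Weighted targets are always small on a short final interval $(S,T)$, where
Proposition~\ref{prop:local} applies. It remains to reach a small state at time $S$, with
matching adjoint states.

\begin{proposition}\label{prop:steer}
Let $S,\varepsilon>0$, $y_{i,d}\in L^2(\cO_d\times(0,S))$, and $y_0\in V$ with
$m_0:=m(y_0)\in I$. Let $\Lambda_1,\Lambda_2$ be continuous maps from the closed
$\varepsilon$-ball of $V$ to its closed unit ball. Then \eqref{eq:opt} has a solution on
$(0,S)$ with
\[
y(0)=y_0,\qquad\|y(S)\|_V\le\varepsilon,\qquad q^i(S)=\Lambda_i(y(S)).
\]
\end{proposition}

The leader can change $y$ at will inside $\omega$, and can therefore prescribe its mass. We
keep the mass, most of the time, at a level where $\ell'/\ell$ is small. The added mass acts
as a source in the equations of the followers. When that source is too large, a fast
oscillation confines its effect to $\omega$, where $h$ cancels it.

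\subsection{Preliminaries}

Fix $e_1\in C_c^\infty(\omega)$ with $e_1\ge0$ and $m(e_1)=1$, vanishing on some open
subinterval of $\omega$. Choose a test function $\zeta$ on that subinterval with
$\int\zeta/a=0$ and $\int x\zeta/a=-1$, and put $e_2(x)=\int_0^x\zeta/a$. Then $e_2$ and
$Ae_2=-\zeta'$ belong to $H^2_a$ and are supported in $\omega$, and
\begin{equation}\label{eq:e}
m(e_2)=1,\qquad m(Ae_2)=0,\qquad(e_1,e_2)_V=0 .
\end{equation}
We write $\av{\cdot}$ for the mean of a $1$-periodic function. The next two lemmas are
proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:profile}
Let $m_0\in I$. There are an interval $J\subset I$ with $\inf_J\ell>0$, a number
$\gamma\in[0,1]$, and smooth $1$-periodic functions $M_j:\R\to J$ and $\Sigma_j:\R\to\R$,
$j\ge1$, such that
\[
M_j(0)=m_0,\qquad M_j(\tfrac12)=\Sigma_j(0)=\Sigma_j(\tfrac12)=0,\qquad
\av{\Sigma_j\ell'(M_j)}=0 .
\]
With $k_j=\av{\ell(M_j)}$, they satisfy, as $j\to\infty$,
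\begin{equation}\label{eq:limits}
\kappa_j:=\frac{\av{\ell'(M_j)}}{k_j}\to0,\qquad
\gamma_j:=\frac{\av{M_j\ell'(M_j)}}{k_j}\to\gamma,\qquad
\kappa_j\av{M_j}\to\gamma .
\end{equation}
Moreover, one of the following holds.
\begin{itemize}
\item[(a)] $\ell$ is bounded on $J$, $\gamma=0$, and $\av{\Sigma_j}=1$ for all $j$.
\item[(b)] $\av{1/\ell(M_j)}\to0$ and $k_j\to\infty$. For each $j$, either
$\av{\Sigma_j}=1$, or $\Sigma_j=0$ and $|\av{M_j}|\le Ck_j$, with $C$ independent of $j$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:volterra}
Let $\gamma\in[0,1]$, $k>0$ and $c\in C([0,S])$. If $-r_t+kAr+kc(t)=0$ and $r(S)=0$, then
\[
\|r\|_{C(V)}\le C\max_{[0,S]}\big|c-\gamma(e_1,r)_V\big|,
\]
with $C$ independent of $k$ and $c$.
\end{lemma}

\subsection{Reaching a small state}

\begin{proof}[Proof of Proposition~\ref{prop:steer}]
We apply Schauder's theorem in the closed ball $\mathcal B$ of radius $R$ in $C([0,S];H)$.
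We shall choose first $R$, then $j$ large, and then an integer $n$ large. Constants $C$
are independent of all three, and $C_R$ is independent of $j$ and $n$. Put
\[
m_n(t)=M_j\big((n+\tfrac12)t/S\big),\qquad
\sigma_n(t)=\Sigma_j\big((n+\tfrac12)t/S\big),\qquad\ell_n=\ell(m_n).
\]

\emph{Step 1: a linear problem.} Fix $\varepsilon'\in(0,1]$ such that
$\|z\|_V\le\varepsilon'$ implies $\|z-m(z)e_1\|_V\le\varepsilon$. To each
$F\in\mathcal B$ we associate $z=z^1+z^2$ and $u$ such that
\begin{equation}\label{eq:z}
\begin{aligned}
&z_t+\ell_nAz+bu=F\quad\text{outside }\omega,&&z(0)=y_0,\quad\|z(S)\|_V\le\varepsilon',\\
&-u_t+\ell_nAu=z^1\one_{\cO_d},&&u(S)=0,
\end{aligned}
\end{equation}
\begin{equation}\label{eq:zb}
\|z^2\|_{C(V)}\le\|y_0\|_V+1,\qquad\|z^1\|_{C(V)}+\|u\|_{C(V)}\le C_R .
\end{equation}

In case (b), diffusion suffices. Take $z^1=u=0$ and solve $z^2_t+\ell_nAz^2=F$ with
$z^2(0)=y_0$. As $n\to\infty$, we have $\int_0^S\ell_n\to Sk_j$ and
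$\int_0^S1/\ell_n\to S\av{1/\ell(M_j)}$. So \eqref{eq:energy} gives the bounds for large
$j$ and then large $n$.

In case (a), take $\nu\in(0,S)$ with $R^2\nu\le(\varepsilon')^2\inf_J\ell$. Solve
$z^2_t+\ell_nAz^2=F\one_{\{t>S-\nu\}}$ with $z^2(0)=0$. Then
$\|z^2\|_{C(V)}\le\varepsilon'$ by \eqref{eq:energy}. Obtain $(z^1,u)$, with $z^1(0)=y_0$
and $z^1(S)=0$, from Theorem~\ref{thm:lin} in the time variable $\int_0^t\ell_n$, with
\[
\beta=b/\ell_n,\qquad d=\one_{\cO_d}/\ell_n,\qquad f=F\one_{\{t<S-\nu\}}/\ell_n .
\]
Condition \eqref{eq:N} holds with $N$ independent of $j$ and $n$. In the new time, $f$
vanishes on a final interval of length at least $\nu\inf_J\ell$, so $\rho\le C_R$ on its
support. This gives \eqref{eq:zb}.

In both cases $F\mapsto(z^1,z^2,u)\in W(0,S)^3$ is affine and continuous. For fixed $R$
and $j$, it is bounded on $\mathcal B$ uniformly in $n$.

\emph{Step 2: the map.} Define
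\begin{gather*}
\Delta=\av{M_j}-m(z),\qquad w(t)=\Big(\int_t^S\Delta\Big)e_2,\qquad
g=-w_t+k_jAw-\Delta e_1,\\
y=z+\big(m_n-m(z)\big)e_1+\sigma_ng\in W(0,S).
\end{gather*}
By \eqref{eq:e}, $m(g)=0$, so $m(y)=m_n\in I$. Also, $y=z$ outside $\omega$, $y(0)=y_0$,
and $y(S)=z(S)-m(z(S))e_1$ has norm at most $\varepsilon$ in $V$. For this $y$, let $q^i$
solve the second equation of \eqref{eq:opt}, which is linear in $q^i$, with
$q^i(S)=\Lambda_i(y(S))$. Set
\[
r^i=q^i-u-\av{\Sigma_j}w,\qquad\Phi_n(F)=-b_1r^1-b_2r^2 .
\]
The map $\Phi_n:\mathcal B\to C([0,S];H)$ is continuous. It is compact because the $r^i$
are bounded in $W(0,S)$. If $\Phi_n(F)=F$, then \eqref{eq:z} shows that
$h:=y_t+\ell_nAy+b_1q^1+b_2q^2$ vanishes outside $\omega$, and the proposition follows. So
we only need $\Phi_n(\mathcal B)\subset\mathcal B$.

\emph{Step 3: averaging.} Fix $R$ and a large $j$, and suppose that for every large $n$
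some $F_n\in\mathcal B$ has $\Phi_n(F_n)\notin\mathcal B$. The corresponding states $y_n$
are bounded in $C([0,S];V)$. Hence $q^i_n$ is bounded in $W(0,S)$, as are $z^1_n$, $z^2_n$
and $u_n$. Along a subsequence, these four sequences converge weakly in $W(0,S)$ and
strongly in $C([0,S];H)\cap L^2(0,S;V)$. Then $w_n$ and $g_n$ converge in $C([0,S];V)$. We
denote the limits by the same letters without $n$. They satisfy \eqref{eq:zb},
$\|r^i(S)\|_V\le1$ and
\begin{equation}\label{eq:R}
R\le\max_{[0,S]}\|b_1r^1+b_2r^2\| .
\end{equation}
The periodic factors converge weakly-$*$ to their means. Therefore, with
$\tilde z=z-m(z)e_1$,
\[
y_n\rightharpoonup z+\Delta e_1+\av{\Sigma_j}g,\qquad
\ell'(m_n)y_n\rightharpoonup k_j(\kappa_j\tilde z+\gamma_je_1)\qquad\text{in }L^2(0,S;V).
\]
In the weak forms of the equations of $q^i_n$ and $u_n$, every product has a strongly
convergent factor. We pass to the limit and subtract. Omitting the index $i$ on $r$ and
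$q$, we find
\begin{equation}\label{eq:r}
\begin{gathered}
-r_t+k_jAr+k_jc=(z^2-y_{i,d})\one_{\cO_d}+(1-\av{\Sigma_j})\Delta e_1,\\
c=(\kappa_j\tilde z+\gamma_je_1,\,q)_V .
\end{gathered}
\end{equation}

\emph{Step 4: a bound independent of $R$.} Write $r=r_0+r_1$, where $r_0$ solves
\eqref{eq:r} without the term $k_jc$, and $r_0(S)=r(S)$. We claim that
$\|r_0\|_{C(V)}\le C$. The final value and the first source are handled by
\eqref{eq:energy}, since $k_j\ge\inf_J\ell$. The second source occurs only in case (b) with
$\Sigma_j=0$. There $|\Delta|\le Ck_j$, so by Duhamel's formula it contributes at most
$Ck_j\int_0^\infty e^{-\lambda_1k_jt}dt\le C$.

Lemma~\ref{lem:volterra} applies to $r_1$. Since $q=r_1+r_0+u+\av{\Sigma_j}w$ and
$(e_1,w)_V=0$,
\[
c-\gamma(e_1,r_1)_V=\big(\kappa_j\tilde z+(\gamma_j-\gamma)e_1,r_1\big)_V
+(\kappa_j\tilde z+\gamma_je_1,r_0+u)_V+\av{\Sigma_j}\kappa_j(\tilde z,w)_V .
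\]
Let $L=1+\|z\|_{C(V)}+\|u\|_{C(V)}$. Then $\|w\|_{C(V)}\le C(|\av{M_j}|+L)$, and hence
\[
\|r_1\|_{C(V)}\le C\big(|\kappa_j|L+|\gamma_j-\gamma|\big)\|r_1\|_{C(V)}
+C\big(|\kappa_j|L+|\gamma_j|+|\kappa_j\av{M_j}|\big)L .
\]
In case (a), $L\le C_R$ and $\gamma=0$. In case (b), $L\le C$. In either case
\eqref{eq:limits} gives $\|r_1\|_{C(V)}\le C$ once $j$ is large in terms of $R$.

Thus \eqref{eq:R} implies $R\le C_*$, with $C_*$ independent of $R$. Choosing $R>C_*$ and
then $j$ large contradicts the assumption of Step 3. So
$\Phi_n(\mathcal B)\subset\mathcal B$ for some large $n$, and Schauder's theorem applies.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Let $T_n=(1-2^{-n})T$ for $n\ge0$. Let $\delta_{(n)}$ and $\rho_{(n)}$ be the radius and
the weight of Proposition~\ref{prop:local} for the interval $(T_n,T)$, and define
\[
\rho_2=\sum_{n\ge0}\delta_{(n)}^{-1}\,\rho_{(n)}^4\,\one_{[T_n,T)} .
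\]
The sum is locally finite on $[0,T)$. It is bounded below by a positive constant, blows up
at $T$, and depends neither on $y_0$ nor on the targets.

If $\rho_2y_{i,d}\in L^2(\cO_d\times(0,T))$, choose $n\ge1$ such that both of these
functions have norm at most $1$ in $L^2(\cO_d\times(T_n,T))$. Put $S=T_n$ and
$\varepsilon=\delta_{(n)}$. For each $y_1$ with $\|y_1\|_V\le\varepsilon$,
Proposition~\ref{prop:local} gives a solution of \eqref{eq:opt} on $(S,T)$ with $y(S)=y_1$
and $y(T)=q^i(T)=0$. The maps $\Lambda_i:y_1\mapsto q^i(S)$ satisfy the hypotheses of
Proposition~\ref{prop:steer}. That proposition gives a solution on $(0,S)$ which starts
from $y_0$ and whose three components agree at time $S$ with one of the solutions on
$(S,T)$. Together they form a solution on $(0,T)$, and Lemma~\ref{lem:nash} finishes the
proof.\qed

\section{Additional comments and open questions}\label{sec:comments}

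Proposition~\ref{prop:local} uses $\ell$ only near $0$. The global bound on $\ell'$ is
needed only to obtain $\gamma\le1$ in Lemma~\ref{lem:profile}.

Theorem~\ref{thm:main} asserts the existence of a quasi-equilibrium. We do not claim that
it is unique or that it minimizes the costs; see \cite[Proposition 1.4]{LBSY} for the
latter question when the $\mu_i$ are large. For large data our argument gives no explicit
bound on $h$. It would be interesting to find one, and to treat distinct observation
regions or strongly degenerate coefficients.

\appendix
\section{Proofs of Lemmas \ref{lem:profile} and \ref{lem:volterra}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
We first choose levels $s_j\in J$. If $\ell'(s_*)=0$ for some $s_*\in I$, take $s_j=s_*$
and $\gamma=0$, and let $J$ be the convex hull of $\{0,m_0,s_*\}$.

Otherwise $\ell$ is strictly monotone on $I$. Suppose that it increases; the other case is
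symmetric, with $s\to-\infty$. As $\ell$ vanishes at any finite endpoint of $I$, we have
$J:=[\min\{0,m_0\},\infty)\subset I$. Let
\[
\gamma=\liminf_{s\to\infty}\frac{s\ell'(s)}{\ell(s)}\ge0,
\]
and let $s_j\to\infty$ realize this lower limit. If $0<\gamma'<\gamma$, then
$\ell(s)\ge cs^{\gamma'}$ for some $c>0$ and all large $s$. Hence $\gamma\le1$, because
$\ell'$ is bounded, and $\gamma=0$ if $\ell$ is bounded on $J$. If $\ell$ is unbounded on
$J$, then $\ell(s_j)\to\infty$.

In all cases the constant functions $s_j$ satisfy the limits claimed for $M_j$. Let $M_j$
take values in the convex hull of $\{0,m_0,s_j\}$, with $M_j(0)=m_0$ and $M_j(\frac12)=0$,
and let it equal $s_j$ outside a neighbourhood of $\frac12\mathbb Z$. If that neighbourhood
is small enough, each quantity concerned changes by at most $1/j$, and the limits persist.

If $\ell'(M_j)$ is nonconstant or identically zero, the function $1$ is not a multiple of
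it. There is then a smooth periodic $\Sigma_j$, vanishing near $\frac12\mathbb Z$, with
$\av{\Sigma_j}=1$ and $\av{\Sigma_j\ell'(M_j)}=0$. Otherwise
$\ell'(M_j)\equiv\ell'(0)\ne0$, and we take $\Sigma_j=0$. In that event
$k_j=1+\ell'(0)\av{M_j}$, so $|\av{M_j}|\le Ck_j$, and $\kappa_j=\ell'(0)/k_j$. Since
$\kappa_j\to0$, this happens only finitely often when $\ell$ is bounded on $J$, and we then
discard those indices.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:volterra}]
Extend $c$ by zero for $t>S$. Duhamel's formula reads
\[
r(t)=-\int_0^\infty c(t+\tau/k)\,e^{-\tau A}1\,d\tau .
\]
Since $\|e^{-\tau A}1\|_V\le C\tau^{-1/2}e^{-\lambda_1\tau/2}$, we have
$\|r\|_{C(V)}\le C\sup|c|$. Moreover $(e_1,r)_V=-Pc$, where
\[
Pc(t)=\int_0^\infty p(\tau)\,c(t+\tau/k)\,d\tau,\qquad
p(\tau)=-\frac d{d\tau}(e_1,e^{-\tau A}1).
\]
The maximum principle gives $0\le e^{-\tau A}1\le1$, and so $e^{-\tau A}1$ is nonincreasing
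in $\tau$. Thus $p\ge0$ and $\int_0^\infty p=m(e_1)=1$. Being analytic on $(0,\infty)$, $p$
is positive almost everywhere, and so is the kernel $p*p$ of $P^2$. Consequently
\[
\vartheta:=\frac12\int_0^\infty|\gamma p-\gamma^2\,p*p|<\frac12\int_0^\infty(p+p*p)=1 .
\]
The identity $(1-\frac\gamma2P)(1+\gamma P)=1+\frac12(\gamma P-\gamma^2P^2)$ now gives
\[
(1-\vartheta)\sup|c|\le\tfrac32\sup|c+\gamma Pc|,
\]
and $\vartheta$ does not depend on $k$.
\end{proof}

\end{document}
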